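# Integrality-Preserving Repairs for Optimal Matrix-Free Mixed-Integer Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order solvers for convex mixed-integer programs spend most of their effort on products with a large data matrix. Their convergence guarantees apply to one continuous relaxation at a time, because the averaging that repairs or accelerates their iterates destroys integrality. We give a repair that preserves integrality and use it to determine how many products the whole mixed-integer problem needs. Consider $q$ integer variables, an $L$-smooth loss, a matrix of norm at most $a$, and a domain of radius $R$. Then $O(2^q aR\sqrt{L/\varepsilon})$ products yield an incumbent and a safe lower bound within $\varepsilon$ of each other. This is $2^q$ times the optimal cost of one continuous problem, with no logarithmic factor and no dependence on the number of continuous variables. We prove a matching lower bound for deterministic algorithms. Both results hold for arbitrary sets of admissible integer vectors, with the Helly number of the set in place of $2^q$.

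## 1 Introduction

Many models in statistics, logistics, and finance couple a few discrete decisions to a very large number of continuous ones. Pivi, Liu, and Lodi [1] study convex mixed-integer nonlinear programs (MINLPs) of the form

$$
\mathrm{OPT}:=\min_{\beta\in\mathbb R^p}\ \big\{f(A\beta)+g(\beta)\ :\ h_l(\beta)\le0\ \ (l\in[m]),\ \ \beta_{\mathcal J}\in S\big\}.\tag{1}
$$

Here $A\in\mathbb R^{n\times p}$, all functions are proper, closed, and convex, and $f$ is $L$-smooth. There are $q:=|\mathcal J|$ integer variables. In [1], $S=\mathbb Z^q$; we allow any nonempty $S\subseteq\mathbb Z^q$.

Their solver runs a first-order method at each node of a branch-and-bound (BnB) tree and repairs its iterates to obtain safe bounds. The functions $f,g,h_l$ are simple, and products with $A$ and $A^\top$ dominate the cost. However, their primal repair moves an iterate toward an anchor and usually returns a fractional point. It therefore bounds the relaxation rather than OPT, and the rate proved in [1] concerns a single node.

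This suggests a question: *is there a repair that preserves integrality, and how many products does it then take to close the gap of Problem (1) itself?*

The obstacle is that optimal continuous rates come from averaging a prescribed list of iterates with prescribed weights. Even if every iterate is integral, that average need not be. One can instead fix the integer variables and solve for the others, but then each integer assignment pays for a separate solve.

We overcome this in two steps. First, we generate mixed-integer iterates with mutually orthogonal residuals, so that *every* set of $k$ iterates with small residuals has an average with an accelerated guarantee. Second, a Helly-type argument shows that some convex combination of these averages is integral.

Let $H$ be the Helly number of $S$, which is $2^q$ for $S=\mathbb Z^q$. Our contributions are as follows.

1. We certify a gap of $\varepsilon$ for Problem (1) with $O(HaR\sqrt{L/\varepsilon})$ products (Theorem 1).
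2. We show that every deterministic algorithm needs this many, even for least squares and even if no certificate is required (Theorem 2). In the worst case, general integer variables therefore cost the same as binary ones, up to an absolute constant.
3. We obtain the same tight factor $H$ for $M$-Lipschitz losses: $\Theta(HMaR/\varepsilon)$ products for a known loss, and $\Theta(HM^2R^2/\varepsilon^2)$ subgradients for a black-box objective (Remarks 2 and 3, Theorem 3).

These results count oracle calls, not running time. Our algorithm solves auxiliary mixed-integer problems that involve only the products already computed.

## 2 Related Works

**Safe Bounds in Branch and Bound.** Chen, Ning, and Goulart [2] and Pivi et al. [1] correct dual iterates so that nodes can be pruned early. Their guarantees do not bound the work over the whole tree. Our auxiliary problem is closer to regularized outer approximation [3].

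**Mixed-Integer Oracle Complexity.** With $d$ continuous variables, centerpoint methods use $O(2^qd(q+d)\log(1/\varepsilon))$ first-order queries when the other parameters are fixed [4, 5]. Basu, Jiang, Kerger, and Molinaro [6] prove a lower bound of order $2^qd\log(1/\varepsilon)$. These bounds grow with $d$.

To avoid $d$, one can search over the integer variables and solve a continuous problem for each candidate. Baes et al. [7] use logarithmically many such solves, in the range of the variables, when $q=2$. Integer centerpoints [4, 5] use $O(2^qq\log(2+R))$ in general. Combining the latter with an accelerated method gives the best dimension-free bound we know. Theorem 1 removes its factor $q\log(2+R)$, and Theorem 2 shows that nothing more can be removed. The recent singly exponential algorithm [8] addresses running time, with $2^{O(q)}$ times a polynomial in the input length.

**Orthogonal Residuals and Averaging.** For linear systems, minimum-norm iterates with orthogonal residuals go back to Craig [9], and averaging them is a form of residual smoothing [10]. Dadush, Eisenbrand, and Rothvoss [11] average lattice points to reach a point of a finer lattice. We must stay in $S$, and we use the centerpoint argument of [4] to do so. Our geometric decrease of the regularization follows [12].

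**Matrix–Vector Lower Bounds.** The continuous lower bounds, and the technique of hiding a chain by an adaptively chosen rotation, are due to Nemirovski [13]; see also Ouyang and Xu [14]. Placing one hard problem at each binary vector is the idea behind the lower bounds in [4, 5, 6]. Those constructions rely on nonsmooth oracles that reveal one problem at a time. A linear oracle responds to all of them at once, so we need a different way to measure progress.

## 3 Preliminaries

### 3.1 The Matrix-Free Model

Let $G$ be $g$ plus the indicator functions of the constraints $h_l\le0$. Write

$$
F(\beta):=f(A\beta)+G(\beta),\qquad X:=\{\beta:\beta_{\mathcal J}\in S\},
$$

so that $\mathrm{OPT}=\min_XF$. All unmarked norms are Euclidean or spectral. We assume that the problem is feasible and, as in Assumption 2 of [1], that its domain is bounded:

$$
\|\beta\|\le R\ \text{ on }\operatorname{dom}G,\qquad \|A\|\le a,\qquad \rho:=aR>0.
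$$

An algorithm knows $f,G,S,L,a,R$. It learns about $A$ only through *products*, each of the form $A\beta$ or $A^\top\zeta$. Since $\min\{n,p\}$ products reveal $A$, our bounds concern the large-scale regime.

One product, $A^\top\nabla f(0)$, lets us move the affine part of $f$ at the origin into $G$ without changing $F$. After this normalization,

$$
0\le f(v)\le\tfrac L2\|v\|^2.\tag{2}
$$

### 3.2 Helly Numbers

The *Helly number* $H$ of $S$ is the least positive integer with the following property: a finite family of convex sets has a common point in $S$ whenever every subfamily of at most $H$ sets does. We assume $H<\infty$ and use two classical facts.

- The Helly number of $\mathbb Z^q$ is $2^q$ (Doignon [15]).
- For $S\subseteq\mathbb Z^q$, $H$ is the largest number of vertices of an *empty polytope*, meaning a polytope whose intersection with $S$ is exactly its vertex set (Hoffman [16]).

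The second fact is needed only for lower bounds. For $S=\mathbb Z^q$, the cube $[0,1]^q$ is such a polytope.

## 4 Methodology

### 4.1 A Master Problem Built from Known Products

We introduce a variable $v$ that stands for $A\beta$. For $0<\mu\le L$, define

$$
\varphi_\mu(v):=f(v)+\tfrac L2(\|v\|-\rho)_+^2+\tfrac\mu2\|v\|^2,\qquad
\Psi_\mu(\beta,v):=\varphi_\mu(v)+G(\beta)+\tfrac\mu2a^2\|\beta\|^2 .
$$

The middle term of $\varphi_\mu$ is $L/2$ times the squared distance to a ball, so $\varphi_\mu$ is convex and $3L$-smooth. The function $\Psi_\mu$ is $\mu$-strongly convex for the norm given by $\|(\beta,v)\|_a^2:=a^2\|\beta\|^2+\|v\|^2$. On $\operatorname{dom}G$,

$$
F(\beta)\le\Psi_\mu(\beta,A\beta)\le F(\beta)+\mu\rho^2.\tag{3}
$$

For a subspace $E\subseteq\mathbb R^n$, the *master problem* is

$$
d(E,\mu):=\min\{\Psi_\mu(\beta,v):\ \beta\in X,\ \ A\beta-v\perp E\}.\tag{4}
$$

The minimum is attained, since the objective is closed and coercive and the feasible set is closed. To write down (4), it suffices to know $A^\top$ on a spanning set of $E$.

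### 4.2 Safe Bounds for the Mixed-Integer Optimum

> **Algorithm 1: Integrality-Preserving Repair**
>
> **Input:** tolerance $\varepsilon$. **Output:** an incumbent and a safe lower bound.
>
> Set $E_1=\{0\}$ and $\mu=L$. For $t=1,2,\dots$:
>
> 1. Let $(\beta^t,v^t)$ solve (4) for $(E_t,\mu)$, with value $d^t$.
> 2. Compute $r^t=A\beta^t-v^t$ and $A^\top r^t$. Set $E_{t+1}=E_t+\mathbb Rr^t$.
> 3. Set $LB^t=d^t-\mu\rho^2$.
> 4. *(Repair.)* Let $\hat\beta^t$ minimize $F$ over $X\cap\operatorname{conv}\{\beta^1,\dots,\beta^t\}$. Set $UB^t=F(\hat\beta^t)$.
> 5. If $UB^t-LB^t\le\varepsilon$, return $\hat\beta^t$ and $LB^t$.
> 6. If $UB^t-LB^t\le2\mu\rho^2$, replace $\mu$ by $\mu/4$.

Each iteration uses two products, both in Line 2. The repair needs none, because $A$ is already known on the span of the iterates. It needs no anchor either.

**Theorem 1.** *At every iteration of Algorithm 1, $\hat\beta^t$ is feasible for Problem (1) and $LB^t\le\mathrm{OPT}\le UB^t$. For $0<\varepsilon\le La^2R^2$, the algorithm stops after at most*

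$$
600\,H\,aR\sqrt{L/\varepsilon}
$$

*products.*

**Remark 1.** The algorithm does not need to know $H$, and the theorem requires no constraint qualification. The ranges of the integer variables enter only through $R$, just as they would if those variables were continuous.

The proof rests on four lemmas, proved in Appendix A. We call the iterations with $\mu=4^{-j}L$ *stage* $j$. The subspaces $E_t$ are nested, so $d^t$ is nondecreasing within a stage.

**Lemma 1 (Master Values).** *For all subspaces $E\subseteq E'$:*

*(a) $d(E,\mu)\le\mathrm{OPT}+\mu\rho^2$.*

*(b) $d(E,\mu)\ge\mathrm{OPT}-L\rho^2/2$.*

*(c) $d(E',\mu)\ge d(E,4\mu)-\frac{15}2\mu\rho^2$ whenever $4\mu\le L$.*

**Lemma 2 (Integral Averaging).** *Let $z^1,\dots,z^N$ be vectors whose $\mathcal J$-coordinates lie in $S$, and suppose $N>H(k-1)$. For each $I\subseteq[N]$ with $|I|=k$, choose any point $z_I\in\operatorname{conv}\{z^t:t\in I\}$. Then some convex combination of the points $z_I$ has its $\mathcal J$-coordinates in $S$.*

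**Lemma 3 (Large Residuals Raise the Lower Bound).** *Suppose that iterations $t_0<\dots<t_H$ belong to one stage and all satisfy $\|r^{t_i}\|>\delta$. Then $d^{t_H}-d^{t_0}>\mu\delta^2/8$.*

**Lemma 4 (Every Subsequence Accelerates).** *For every set $I$ of $k$ iterations from one stage, there is a point $\beta_I\in\operatorname{conv}\{\beta^t:t\in I\}$ with*

$$
F(\beta_I)\le\max_{t\in I}d^t+\frac{6L}{k^2}\sum_{t\in I}\|r^t\|^2 .
$$

*Proof of Theorem 1.* All iterates lie in the convex set $\operatorname{dom}G$, so $\hat\beta^t$ is feasible. The lower bound is safe by Lemma 1(a).

Fix a stage $j$ that the algorithm reaches, and put $\mu=4^{-j}L$ and $k=25\cdot2^j$. We show that the stage has at most $2Hk$ iterations.

*The master values have a small range.* Suppose $j\ge1$. By Line 6, the preceding stage ended at an iteration $s$ with $\mathrm{OPT}\le UB^s\le d^s+4\mu\rho^2$. Parts (c) and (a) of Lemma 1 then give, throughout stage $j$,

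$$
\mathrm{OPT}-\tfrac{23}2\mu\rho^2\le d^t\le\mathrm{OPT}+\mu\rho^2.\tag{5}
$$

For $j=0$, parts (b) and (a) give the same inequalities.

*Few residuals are large.* Set $\delta^2=100\rho^2/k$. Suppose that $Hk+1$ iterations of the stage have $\|r^t\|>\delta$. Split them into $k$ successive groups of $H+1$, where adjacent groups share an endpoint. By Lemma 3, $d^t$ increases by more than $k\mu\delta^2/8=\frac{25}2\mu\rho^2$. This contradicts (5), so at most $Hk$ residuals are large.

*Small residuals give an incumbent.* Suppose the stage reaches its $2Hk$-th iteration, and call that iteration $t$. At least $Hk$ of its residuals so far have norm at most $\delta$. For every set $I$ of $k$ such iterations, Lemma 4 gives

$$
F(\beta_I)\le d^t+\frac{6L\delta^2}{k}=d^t+\frac{600L\rho^2}{k^2}\le d^t+\mu\rho^2 .
$$

By Lemma 2, some convex combination of the points $\beta_I$ lies in $X$. It satisfies the same bound by convexity, and it is a candidate in Line 4. Hence $UB^t-LB^t\le2\mu\rho^2$, and the stage ends.

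*Counting products.* Let $J$ be the least integer with $2\cdot4^{-J}L\rho^2\le\varepsilon$. The algorithm stops by the end of stage $J$, and $2^J<2\sqrt2\,\rho\sqrt{L/\varepsilon}$. Including the normalization (2), the number of products is at most

$$
1+\sum_{j=0}^J100H\,2^j\le200H\,2^J\le600H\rho\sqrt{L/\varepsilon}.\qquad\square
$$

**Remark 2.** Suppose that $f$ is $M$-Lipschitz instead of smooth. As in [17], replace it by its Moreau envelope with smoothness $M^2/\varepsilon$, which lies between $f-\varepsilon/2$ and $f$. For $\varepsilon\le MaR$, Theorem 1 with tolerance $\varepsilon/2$ then certifies a gap of $\varepsilon$ with at most $850\,HMaR/\varepsilon$ products.

## 5 Optimality

We consider two questions: a) can another algorithm use fewer products? b) does the factor $H$ persist under the usual subgradient oracle?

**Setup.** Let $s_1,\dots,s_H$ be the vertices of an empty polytope for $S$. The lower bounds assume $R\ge2\max_i\|s_i\|$; for $S=\mathbb Z^q$, it suffices that $R\ge2\sqrt q$. Given $\sigma,Y>0$ and a dimension $D$, let $G$ be the indicator function of

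$$
\Big\{\beta=(x,\sigma\lambda,\sigma y):\ x=\sum_i\lambda_is_i,\ \ \lambda\ge0,\ \ \sum_i\lambda_i=1,\ \ y\in\mathbb R^D,\ \ \|y\|\le Y\Big\},\tag{6}
$$

where $x=\beta_{\mathcal J}$. Since the polytope is empty, $x\in S$ holds exactly when $\lambda$ is a standard basis vector $e_i$.

### 5.1 A Matching Lower Bound for Products

**Theorem 2.** *Let $T\ge0$ be an integer, and put*

$$
\eta:=\frac{aR}{128}\cdot\frac H{H+T}.
$$

*There is a domain (6) of radius at most $R$ with the following property. For every deterministic algorithm that uses at most $T$ products and returns a feasible point $\hat\beta$, there is a matrix with $\|A\|\le a$ such that*

$$
\|A\hat\beta\|\ge\eta,\qquad\text{while}\qquad\|A\beta^\star\|\le\eta/\sqrt2\ \text{ for some feasible }\beta^\star .
$$

*In particular, for $f=\frac L2\|\cdot\|^2$, guaranteeing error at most $\varepsilon$ requires*

$$
T\ge H\big(2^{-8}aR\sqrt{L/\varepsilon}-1\big).
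$$

**Remark 3.** Theorems 1 and 2 agree up to an absolute constant whenever $\varepsilon\le2^{-18}La^2R^2$. For $f=M\|\cdot\|$, the error is at least $M\eta/4$, which matches Remark 2.

A block-diagonal matrix with $H$ known blocks would not prove the theorem, since one product advances all blocks. We instead hide $H$ chains in a common space. For an integer $K$, let $\mathcal H=(\mathbb R^H)^K$, and define the shift

$$
Z(u_0,\dots,u_{K-1}):=(0,u_0,\dots,u_{K-2}).
$$

For $0<\theta<1$ and $i\in[H]$, let

$$
b_i:=(e_i,0,\dots,0),\qquad c_i:=(e_i,\theta e_i,\dots,\theta^{K-1}e_i).
$$

For a linear isometry $U:\mathcal H\to\mathbb R^D$, define

$$
B_U(\lambda,y):=U\Big((I-Z)U^\top y-\sum_i\lambda_ib_i\Big).
$$

The next two lemmas are proved in Appendix B. The second shows that mixing the chains in one query does not increase the total progress.

**Lemma 5 (Resisting Oracle).** *Let $K\ge T+1$ and $D=HK+T+2$. Consider a deterministic algorithm that makes at most $T$ products with $B_U$ or $B_U^\top$ and returns $(\hat\lambda,\hat y)$. There exist an isometry $U$ and subspaces $\mathcal K\subseteq\mathcal H$ and $W\perp U\mathcal H$ such that:*

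*(a) $Z^\top\mathcal K\subseteq\mathcal K$, $\dim\mathcal K\le H+T$, and $\dim W\le T+1$.*

*(b) $U\mathcal K+W$ contains $\hat y$, the $y$-part of every query to $B_U$, and every query to $B_U^\top$.*

**Lemma 6 (Trace Estimate).** *If $Z^\top\mathcal K\subseteq\mathcal K$ and $P$ is the orthogonal projector onto $\mathcal K$, then*

$$
\sum_{i=1}^H\|Pc_i\|^2\le\dim\mathcal K .
$$

*Proof of Theorem 2.* Set

$$
k=8(1+T/H),\qquad\theta=1-\frac1k,\qquad Y^2=\frac1{1-\theta^2}=\frac k{1+\theta}\le\frac{8k}{15},\qquad\sigma=\frac R{2\sqrt k}.
$$

Choose $K\ge T+1$ with $Y\theta^K\le1/15$, and take $D$ as in Lemma 5. Since $1+Y^2\le k$, the domain (6) has radius at most $R$. Direct computation gives

$$
\|c_i\|\le Y,\qquad\theta(I-Z)c_i=b_i-\frac{c_i}k,\qquad\|(I-Z^\top)c_i\|\le\frac Yk+\theta^K.\tag{7}
$$

We use matrices $A=\frac a4[\,0\ \ B\,]$, where the zero block acts on $x$. Products with $A$ and with $B$ are equivalent, and

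$$
A\beta=\frac\rho{8\sqrt k}\,B(\lambda,y).\tag{8}
$$

*The matrix.* Apply Lemma 5 to the algorithm. By Lemma 6, some index $i$ has $\|Pc_i\|^2\le(H+T)/H=k/8$. Choose a unit vector $\omega\perp U\mathcal H+W$, which exists by the choice of $D$. Define

$$
w:=\frac{U(I-P)c_i}{\sqrt k},\qquad B(\lambda,y):=B_U(\lambda,y)+\langle\omega,y\rangle w .
$$

Since $\|w\|\le1$, we have $\|B(\lambda,y)\|\le\|\lambda\|+3\|y\|$. Thus $\|B\|\le4$ and $\|A\|\le a$.

Both $\omega$ and $w$ are orthogonal to $U\mathcal K+W$. The algorithm therefore receives the same answers from $B$ as from $B_U$ and returns the same point. Moreover, $B$ and $B_U$ agree at that point.

*The returned point.* Feasibility gives $\hat\lambda=e_l$ for some $l$, and $u:=U^\top\hat y$ has norm at most $Y$. By (7),

$$
\langle c_l,\ b_l-(I-Z)u\rangle\ge1-\frac{Y^2}k-Y\theta^K\ge\frac25 .
$$

Hence $\|B(\hat\lambda,\hat y)\|^2\ge4/(25Y^2)\ge1/(4k)$.

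*A better point.* Let $y^\star=\theta Uc_i+\omega/\sqrt k$. Then $\|y^\star\|^2\le\theta^2Y^2+1=Y^2$, so $(e_i,y^\star)$ defines a feasible $\beta^\star$. By (7),

$$
B(e_i,y^\star)=-\frac{Uc_i}k+\frac{U(I-P)c_i}k=-\frac{UPc_i}k .
$$

This vector has squared norm at most $1/(8k)$.

Since $\eta=\rho/(16k)$, Equation (8) gives both norm bounds. For the squared loss, the error is therefore at least $L\eta^2/4$. Solving $L\eta^2/4\le\varepsilon$ for $T$ gives the last claim. $\square$

### 5.2 Black-Box Lipschitz Objectives

Now let $F=\phi+G$, where $G$ is known and $\phi:\mathbb R^p\to\mathbb R$ is convex and $M$-Lipschitz. A query returns the value and a subgradient of $\phi$ at one point.

**Theorem 3.** *For $0<\varepsilon\le MR$, $O(HM^2R^2/\varepsilon^2)$ queries yield a feasible point and a safe lower bound with gap at most $\varepsilon$. Conversely, under the setup above, every deterministic algorithm using $T$ queries has error at least*

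$$
\frac{MR}3\min\Big\{1,\sqrt{H/(T+1)}\Big\}
$$

*on some instance.*

The upper bound combines the level method [18] with Lemma 2. Appendix C gives the proof.

## 6 Conclusion

Orthogonal residuals leave enough freedom in averaging to repair iterates without losing integrality. As a result, the deterministic matrix-free complexity of a large convex MINLP equals, up to absolute constants, the complexity of one continuous problem times the Helly number of its integer domain.

We do not settle the case of a smooth loss given only by a gradient oracle, since Lemma 4 uses exact minimization over $v$. We also do not settle the randomized complexity. Our results are theoretical, and we have not tested whether the master problems are cheap enough for practical use.

## Appendix A: Proofs for Section 4

We first record two properties of the iterates. Since $r^t\perp E_t$ and $r^s\in E_t$ for $s<t$, the residuals are mutually orthogonal. Since $v^t$ minimizes $\varphi_\mu$ over $A\beta^t+E_t^\perp$, we also have $\nabla\varphi_\mu(v^t)\in E_t$. Therefore

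$$
\langle r^s,r^t\rangle=0\quad(s\ne t),\qquad\langle\nabla\varphi_\mu(v^s),r^t\rangle=0\quad(s\le t),\tag{9}
$$

where $\mu$ is the value used at iteration $s$.

**Proof of Lemma 1.** (a) If $\beta^\star$ solves Problem (1), then $(\beta^\star,A\beta^\star)$ is feasible for (4). Apply (3).

(b) By (2), every feasible pair with finite value satisfies

$$
\Psi_\mu(\beta,v)\ge G(\beta)=F(\beta)-f(A\beta)\ge\mathrm{OPT}-L\rho^2/2 .
$$

(c) Let $z=(\beta,v)$ attain $d(E',\mu)$. Comparing it with $(\beta,A\beta)$ gives

$$
\varphi_\mu(v)\le\varphi_\mu(A\beta)\le\tfrac12(L+\mu)\rho^2 .
$$

If $\|v\|>2\rho$, then $\varphi_\mu(v)>\frac12L\rho^2+2\mu\rho^2$, a contradiction. Hence $\|z\|_a^2\le5\rho^2$. The point $z$ is also feasible for $E$, so

$$
d(E,4\mu)\le\Psi_\mu(z)+\tfrac32\mu\|z\|_a^2\le d(E',\mu)+\tfrac{15}2\mu\rho^2.\qquad\square
$$

**Proof of Lemma 2.** Let $x^t$ and $x_I$ be the $\mathcal J$-coordinates of $z^t$ and $z_I$. Consider the sets

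$$
\operatorname{conv}\{x^t:t\in I'\},\qquad I'\subseteq[N],\quad|I'|=N-k+1 .
$$

Any $H$ of them together omit at most $H(k-1)<N$ indices, so they share some $x^t\in S$. By the definition of $H$, all of them share a point $x\in S$.

Suppose that $x$ is outside the convex hull of the points $x_I$. Then some vector $c$ satisfies $\langle c,x\rangle>\langle c,x_I\rangle$ for all $I$. Relabel so that $\langle c,x^1\rangle\ge\dots\ge\langle c,x^N\rangle$. The choice $I=\{1,\dots,k\}$ gives $\langle c,x\rangle>\langle c,x^k\rangle$. The choice $I'=\{k,\dots,N\}$ gives $\langle c,x\rangle\le\langle c,x^k\rangle$, a contradiction.

Thus $x$ is a convex combination of the points $x_I$. Apply the same weights to the points $z_I$. $\square$

**Proof of Lemma 3.** Write $z^t=(\beta^t,v^t)$. For distinct $s,t$ among the given iterations, (9) yields

$$
2\delta^2<\|r^s-r^t\|^2\le\big(a\|\beta^s-\beta^t\|+\|v^s-v^t\|\big)^2\le2\|z^s-z^t\|_a^2 .
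$$

By strong convexity,

$$
\Psi_\mu\Big(\frac{z^s+z^t}2\Big)\le\frac{d^s+d^t}2-\frac\mu8\|z^s-z^t\|_a^2<d^{t_H}-\frac{\mu\delta^2}8 .
$$

Apply Lemma 2 with $N=H+1$ and $k=2$, choosing these midpoints. It gives a convex combination $(\beta,v)$ of the midpoints with $\beta\in X$. Every $r^{t_i}$ is orthogonal to $E_{t_0}$, so $A\beta-v$ is too. Hence $(\beta,v)$ is feasible for the master problem of iteration $t_0$, and

$$
d^{t_0}\le\Psi_\mu(\beta,v)<d^{t_H}-\mu\delta^2/8.\qquad\square
$$

**Proof of Lemma 4.** Relabel the iterations in $I$ as $1,\dots,k$ in their order of occurrence. Put

$$
\alpha_i=\frac{2i-1}{k^2},\qquad\beta_I=\sum_i\alpha_i\beta^i,\qquad\zeta=\nabla\varphi_\mu(A\beta_I).
$$

Note that $\alpha_1+\dots+\alpha_i=i^2/k^2$. Since $\varphi_\mu$ is convex and $3L$-smooth, [19, Theorem 2.1.5] gives

$$
\varphi_\mu(v^i)\ge\varphi_\mu(A\beta_I)+\langle\zeta,v^i-A\beta_I\rangle+\frac1{6L}\|\zeta-\nabla\varphi_\mu(v^i)\|^2.\tag{10}
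$$

Let $\gamma_l=\langle\zeta,r^l\rangle/\|r^l\|$, with $\gamma_l=0$ if $r^l=0$. By (9) and Bessel's inequality,

$$
\|\zeta-\nabla\varphi_\mu(v^i)\|^2\ge\sum_{l\ge i}\gamma_l^2 .
$$

Multiply (10) by $\alpha_i$ and sum over $i$. Using $A\beta_I-\sum_i\alpha_iv^i=\sum_i\alpha_ir^i$, we obtain

$$
\begin{aligned}
\varphi_\mu(A\beta_I)-\sum_i\alpha_i\varphi_\mu(v^i)
&\le\sum_l\Big(\alpha_l\|r^l\|\gamma_l-\frac{l^2}{6Lk^2}\gamma_l^2\Big)\\
&\le\frac{3L}2\sum_l\frac{\alpha_l^2k^2}{l^2}\|r^l\|^2
\ \le\ \frac{6L}{k^2}\sum_l\|r^l\|^2 .
\end{aligned}
$$

The second step maximizes over each $\gamma_l$, and the third uses $\alpha_l\le2l/k^2$. The remaining terms of $\Psi_\mu$ are convex in $\beta$. With (3), this gives

$$
F(\beta_I)\le\Psi_\mu(\beta_I,A\beta_I)\le\sum_i\alpha_id^i+\frac{6L}{k^2}\sum_l\|r^l\|^2.\qquad\square
$$

## Appendix B: Proofs for Section 5.1

**Proof of Lemma 5.** We build $\mathcal K$, $W$, and the restriction of $U$ to $\mathcal K$ while the algorithm runs, keeping $W\perp U\mathcal K$. Initially $\mathcal K=\operatorname{span}\{b_1,\dots,b_H\}$, $W=\{0\}$, and $U$ is any isometry on $\mathcal K$. This $\mathcal K$ is invariant because $Z^\top b_i=0$.

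At a query, let $\xi\in\mathbb R^D$ be its $y$-part, or the whole query if it is made to $B_U^\top$. Write $\xi=Uu+\xi'$ with $u\in\mathcal K$ and $\xi'\perp U\mathcal K$. Add $\xi'$ to $W$ and add $Zu$ to $\mathcal K$. Extend $U$ isometrically, keeping its range orthogonal to $W$. There is room to do so because $D>HK+T+1$.

Before query $t\le T$, vectors of $\mathcal K$ are supported on their first $t$ blocks. Since $K\ge T+1$, the last block of $u$ vanishes, so $Z^\top Zu=u$. The enlarged $\mathcal K$ is therefore still $Z^\top$-invariant.

Every later extension of $U$ satisfies $U^\top\xi=u$. The correct answer to the query is thus

$$
U\Big(u-Zu-\sum_i\lambda_ib_i\Big)\qquad\text{or}\qquad\Big(-(\langle b_i,u\rangle)_{i\in[H]},\ U(u-Z^\top u)\Big).
$$

Both expressions use $U$ only on the current $\mathcal K$, so later choices cannot change them.

When the algorithm stops, add to $W$ the component of $\hat y$ orthogonal to $U\mathcal K$. Then extend $U$ to all of $\mathcal H$ with range orthogonal to $W$. Properties (a) and (b) hold by construction. $\square$

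**Proof of Lemma 6.** Let $N$ be the restriction of $Z^\top$ to $\mathcal K$, and let $Q=(I-\theta N)^{-1}=\sum_{j\ge0}\theta^jN^j$. Since $N$ is nilpotent, $\operatorname{tr}Q=\dim\mathcal K$.

For $u\in\mathcal K$, the first block of $Qu$ is $\sum_j\theta^ju_j$, whose $i$-th entry is $\langle c_i,u\rangle$. The map $N$ deletes the first block and shifts the others. Using $\theta NQu=Qu-u$, we get

$$
\sum_i\langle c_i,u\rangle^2=\|Qu\|^2-\|NQu\|^2\le\|Qu\|^2-\|Qu-u\|^2=2\langle Qu,u\rangle-\|u\|^2 .
$$

Summing over an orthonormal basis of $\mathcal K$ gives

$$
\sum_i\|Pc_i\|^2\le2\operatorname{tr}Q-\dim\mathcal K=\dim\mathcal K.\qquad\square
$$

## Appendix C: Proof of Theorem 3

**Upper bound.** A query at $\beta$ gives an affine minorant $\ell_\beta$ with

$$
0\le\phi(\beta')-\ell_\beta(\beta')\le2M\|\beta'-\beta\|.\tag{11}
$$

Query the origin, and then query a minimizer of $\ell_0+G$ over $X$. This gives bounds $LB\le\mathrm{OPT}\le UB$ with gap at most $2MR$.

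While $\Delta:=UB-LB>\varepsilon$, run the following phase with level $\tau=LB+\Delta/2$. Repeatedly query a minimum-norm point of $X$ that satisfies $\ell+G\le\tau$ for all minorants $\ell$ found so far. If there is no such point, set $LB=\tau$ and end the phase. If the queried point has $F\le\tau+\Delta/4$, make it the incumbent and end the phase. In both cases the gap falls to at most $3\Delta/4$.

Let $\beta$ and later $\beta'$ be queries of one phase, neither of which ends it. Then $\phi(\beta')-\ell_\beta(\beta')>\Delta/4$, so $\|\beta-\beta'\|>\Delta/(8M)$ by (11). Norms are nondecreasing within the phase. The midpoint of $\beta$ and $\beta'$ therefore has squared norm less than $\|\beta'\|^2-\Delta^2/(256M^2)$.

Take $H+1$ such queries and apply Lemma 2 to their midpoints. The resulting point of $X$ was a candidate when the first of these queries was chosen. Hence the squared norm grows by more than $\Delta^2/(256M^2)$ from the first query to the last.

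Squared norms lie in $[0,R^2]$ and $\Delta\le2MR$, so the phase uses $O(HM^2R^2/\Delta^2)$ queries. The gaps decrease geometrically and exceed $\varepsilon$, so the total is $O(HM^2R^2/\varepsilon^2)$.

**Lower bound.** We adapt the classical maximum of linear functions [19, Section 3.2]. Use the domain (6) with $\sigma=R/2$, $Y=1$, and $D=2T+2$. Treat the output as query $T+1$, and let $(\lambda^t,y^t)$ be the coordinates of query $t$.

When query $t$ is made, choose $i_t\in\arg\max_i\lambda^t_i$. Also choose a unit vector $u_t$ orthogonal to $y^1,\dots,y^t$ and to $u_1,\dots,u_{t-1}$. For a small fixed $\gamma>0$, define

$$
\phi:=\frac{MR}{2\sqrt2}\,\psi,\qquad\psi:=\max_{t\le T+1}\big\{\langle u_t,y\rangle+\lambda_{i_t}-1-t\gamma\big\}.
$$

The function $\phi$ is $M$-Lipschitz in $\beta$. At query $t$, every later piece is strictly below piece $t$. The answer therefore depends only on pieces already chosen.

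A feasible output has $\psi\ge-(T+1)\gamma$. Some index $i$ occurs $k\le(T+1)/H$ times among $i_1,\dots,i_{T+1}$. Take $\lambda=e_i$. If $k=0$, then $y=0$ gives $\psi\le-1$. Otherwise, $y=-k^{-1/2}\sum_{t:\,i_t=i}u_t$ gives $\psi\le-k^{-1/2}$. Since $2\sqrt2<3$, the stated error bound follows for small enough $\gamma$. $\square$
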